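\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\UX}{\mathcal{UX}}
\newcommand{\YX}{\mathcal{YX}}

\begin{document}

\title[Differentiating Rearranged Curves]{Differentiating Rearranged
Curves Without Tracking Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Chernozhukov,
Fern\'andez-Val and Galichon that monotone rearrangement is Hadamard
differentiable at a smooth, possibly non-monotone curve. One change of
the probability index absorbs the perturbation of the curve. The
Jacobian of this change gives the derivative of the distribution
function, and a comparison of signs then gives the derivative of the
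quantile function. The proof covers discontinuous perturbations and is
uniform in the level and the regressors. It uses neither the implicit
function theorem nor differentiability of the quantile map. We also
show that the original statement needs a correction at the values the
curve takes at its two endpoints, and we prove the statement on the
whole set where it is true.
\end{abstract}

\maketitle

\section{Introduction}

This paper revisits the limit theory for estimators that are made
monotone by sorting. An estimate $\widehat Q(u|x)$ of a quantile
function need not increase in $u$. Chernozhukov, Fern\'andez-Val and
Galichon (2010), henceforth CFG, replace it by the quantile function
of $\widehat Q(U|x)$, with $U$ uniform on $[0,1]$. Their main theorem
says that this operation, and the passage to the corresponding
distribution function, are Hadamard differentiable at a smooth curve
$Q$ that need not be monotone.\footnote{This is Proposition 2 in the
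revised version of arXiv:0704.3649, whose numbering we use. The
monotone case is their Corollary 1, and the resulting limit laws are
their Proposition 5.} Functional limit laws and bootstrap inference
then come from the delta method.

The original proof follows the roots of $Q(u|x)=y$ as $(y,x)$ varies.
It writes the distribution function as an alternating sum of roots,
differentiates this sum to get a continuous density, and inverts $Q$
near each root. Uniformity comes from the implicit function theorem
and a division of the domain according to the number of roots. The
quantile function takes three more steps: uniform consistency, a
Taylor expansion, and a bound on the jumps of the perturbed
distribution function.

The proof given here needs none of these steps. We replace the index
$u$ by $u+tv(u)$, where $v$ is a fixed polynomial vanishing at $0$ and
$1$. To first order, this turns the perturbed curve $Q+th$ into
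$Q+t(h+v\,\partial_uQ)$. We choose $v$ to make the last bracket
slightly negative, or slightly positive, at the roots of one fixed
equation $Q(u|x)=y$. One sublevel set then contains the other for all
nearby levels and regressors at once, and it only remains to integrate
the Jacobian $1+tv'$.

Later work has extended the theorem in several directions.
Chernozhukov, Fern\'andez-Val and Luo (2018) treat functions of
several variables, using local charts, a partition of unity, and
differentiability of the quantile map. Feng, Hong and Nekipelov (2024)
cover vector-valued and Lipschitz functions through geometric measure
theory. Volgushev (2020, Theorem 3.4) linearizes the distribution step
under weaker conditions, for nondecreasing curves that cross the level
at an interior point. Dette, Kroll and Volgushev (2026) study flat
curves, for which the limits are of a different kind.

Our tools have classical sources. Perturbing the identity map is the
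standard device of shape calculus (Henrot and Pierre, 2018, Chapter
5). The closest precedent for our computation is Uryasev (1994), who
expresses derivatives of probabilities in smooth parametric families
through volume integrals. Reading a quantile from the distribution
function at a shifted level is the textbook approach to sample
quantiles (Serfling, 1980, Section 2.3). From CFG we keep the use of
convergent sequences to prove uniformity, and the observation that a
small perturbation matters only near the roots, where it can be
bracketed. What we add is Lemma \ref{lem:slide}, which uses the change
of index as an inequality. In that form it accepts discontinuous
perturbations and moving levels at no extra cost.

The argument also settles a point about the statement. CFG allow the
endpoint values $Q(0|x)$ and $Q(1|x)$ to be regular values, and there
the theorem can fail. We prove it on a slightly smaller set and give a
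counterexample at every point removed. Their assertion for the
rearrangement of an increasing curve survives on the closed interval,
and we find that it needs no derivative of $Q$.

Section 2 states the results, Section 3 gives the counterexamples, and
Section 4 concludes. The proofs are in the Appendix.

\section{Rearrangement: Derivatives and Limit Laws}

\subsection{The Operators}
Let $\U=[0,1]$ carry Lebesgue measure $\lambda$, let
$\X\subset\mathbb R^d$ be compact, and put $\UX=\U\times\X$. We write
$\ell^\infty(\UX)$ and $C(\UX)$ for the bounded measurable and the
continuous functions, with the supremum norm. For
$R\in\ell^\infty(\UX)$ and $0<u\le1$, define
\[
F_R(y|x)=\lambda\{s\in\U:R(s|x)\le y\},\qquad
R^*(u|x)=\inf\{y:F_R(y|x)\ge u\}.
\]
At $u=0$ we define the rearrangement $R^*$ by its right limit. We fix
a population curve $Q$ and write $F=F_Q$.

\medskip
\noindent\textbf{Assumption 1.} (Smoothness). \textit{The functions
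$Q$ and $\partial_uQ$ are continuous on $\UX$.}
\medskip

CFG also assume differentiability in $x$ and a bound on the number of
critical points. We use neither.

\subsection{Regular Values of the Population Curve}
The \emph{roots} of a pair $(y,x)$ are the solutions $s\in\U$ of
$Q(s|x)=y$. The pair is \emph{regular} if it has a root and
$\partial_uQ(s|x)\ne0$ at each root. Let $\YX^*$ be the set of regular
pairs, and let $\UX^*=\{(u,x):(Q^*(u|x),x)\in\YX^*\}$. Only two
elementary facts about the population curves are needed.

\begin{proposition}[Basic properties]\label{prop:basic}
Under Assumption 1, (1) $Q^*$ is continuous on $\UX$; and (2) a
regular pair has finitely many roots, and $F(Q^*(u|x)|x)=u$ on
$\UX^*$.
\end{proposition}

For a regular pair $(y,x)$ with roots $s_1,\dots,s_m$, and for
$h\in C(\UX)$, set
\begin{equation}\label{eq:D}
f(y|x)=\sum_{k=1}^m\frac1{|\partial_uQ(s_k|x)|},\qquad
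D_h(y|x)=-\sum_{k=1}^m\frac{h(s_k|x)}{|\partial_uQ(s_k|x)|}.
\end{equation}
For $(u,x)\in\UX^*$ and $y=Q^*(u|x)$, set
\begin{equation}\label{eq:Dtilde}
\widetilde D_h(u|x)=-D_h(y|x)/f(y|x),
\end{equation}
which is a weighted average of $h$ over the roots. The sets on which
these formulas give derivatives are
\begin{align*}
\YX^\circ&=\{(y,x)\in\YX^*:\text{ neither $0$ nor $1$ is a root}\},\\
\UX^\circ&=\{(u,x)\in\UX^*:(Q^*(u|x),x)
\text{ is in $\YX^\circ$ or has only one root}\}.
\end{align*}

\subsection{Functional Derivatives}
The following is the main result.

\begin{proposition}[Hadamard differentiability]\label{prop:main}
Let Assumption 1 hold. Let $h_t\in\ell^\infty(\UX)$ and $h\in C(\UX)$
satisfy $\|h_t-h\|_\infty\to0$ as $t\to0$.

(1) Uniformly on each compact subset of $\YX^\circ$,
\begin{equation}\label{eq:main1}
D_{h_t}(y|x,t):=\frac{F_{Q+th_t}(y|x)-F(y|x)}{t}\to D_h(y|x).
\end{equation}

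(2) Uniformly on each compact subset of $\UX^\circ$,
\begin{equation}\label{eq:main2}
\widetilde D_{h_t}(u|x,t):=\frac{(Q+th_t)^*(u|x)-Q^*(u|x)}{t}
\to\widetilde D_h(u|x).
\end{equation}
\end{proposition}

\noindent\textbf{Remark 1.} (\emph{Relation to the original
statement}). CFG state these limits on $\YX^*$ and $\UX^*$. If the two
endpoint values are counted as critical, their statement is contained
in Proposition \ref{prop:main}. If not, it is false at every point
that Proposition \ref{prop:main} omits; see Proposition
\ref{prop:sharp}. \qed
\medskip

When $\partial_uQ>0$, every value of the curve has a single root, so
$\UX^\circ=\UX$ and $\widetilde D_h=h$. In this case the proof does not
use smoothness.

\begin{corollary}[Increasing curves]\label{cor:monotone}
In place of Assumption 1, let $Q$ be continuous on $\UX$ and strictly
increasing in $u$. Then, for $h_t$ and $h$ as above,
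$\widetilde D_{h_t}(u|x,t)\to h(u|x)$ uniformly on all of $\UX$.
\end{corollary}

\subsection{Functional Limit Theory}
We now consider an estimator $\widehat Q$ with values in
$\ell^\infty(\UX)$, and write $\widehat F=F_{\widehat Q}$.

\medskip
\noindent\textbf{Assumption 2.} (Limit law of $\widehat Q$).
\textit{For some constants $a_n\to\infty$ and some process $G$ with
continuous paths, $a_n(\widehat Q-Q)\Rightarrow G$ in
$\ell^\infty(\UX)$.}

\begin{proposition}[Limit laws]\label{prop:limit}
Let Assumptions 1 and 2 hold, and let $K\subset\YX^\circ$ and
$K'\subset\UX^\circ$ be compact. Then
\[
a_n(\widehat F-F)\Rightarrow D_G\ \text{ in }\ell^\infty(K),\qquad
a_n(\widehat Q^*-Q^*)\Rightarrow\widetilde D_G\ \text{ in }
\ell^\infty(K').
\]
For $Q$ as in Corollary \ref{cor:monotone}, Assumption 2 gives
$a_n(\widehat Q^*-Q)\Rightarrow G$ in $\ell^\infty(\UX)$.
\end{proposition}

\section{Examples}

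This section shows why the endpoints need attention. It plays no part
in the proof of Proposition \ref{prop:main}.

\subsection{A Non-Gaussian Limit at a Regular Value}
Drop $x$, and take $Q(u)=(u-1/3)^2$ and $h(u)=2/3-u$. The value
$1/9=Q^*(2/3)$ is regular, with roots $0$ and $2/3$. Formulas
\eqref{eq:D} and \eqref{eq:Dtilde} give $D_h(1/9)=-1$ and
$\widetilde D_h(2/3)=1/3$. However, $Q(u)+th(u)-1/9=(u-t)(u-2/3)$. For
small $|t|$ and $t_+=\max(t,0)$, it follows that
\[
F_{Q+th}(1/9)=\frac23-t_+,\qquad
(Q+th)^*(2/3)=\frac19+\frac{t_+}3-\frac{t_+^2}4 .
\]
Neither expression is differentiable at $t=0$. If
$\widehat Q=Q+Zh/\sqrt n$ with $Z$ standard normal, the two limit laws
are those of $-Z_+$ and $Z_+/3$.

\subsection{Counterexamples at All Omitted Points}
The failure in this example occurs because a root at an endpoint can
move in only one direction. The same happens for every curve.

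\begin{proposition}[The domains cannot be enlarged]\label{prop:sharp}
Let Assumption 1 hold. At each point of $\YX^*\setminus\YX^\circ$,
\eqref{eq:main1} fails for some $h_t=h\in C(\UX)$. At each point of
$\UX^*\setminus\UX^\circ$, the same is true of \eqref{eq:main2}.
\end{proposition}

\section{Conclusion}

This paper derives both functional derivatives of CFG from one
inequality for the measure of a sublevel set. The population curve is
never inverted, and the only roots that have to be located are those
at a single limiting level. The proof also identifies the regular
points at which the theorem holds, and shows that sorting has no
first-order effect at any continuous, strictly increasing curve.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:basic}}
(1) The support of $Q(U|x)$ is the interval $Q(\U|x)$, so its quantile
function $Q^*(\cdot|x)$ has no jumps. Rearrangement preserves order
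and commutes with adding constants. Hence
$\|Q^*(\cdot|x)-Q^*(\cdot|x')\|_\infty\le
\|Q(\cdot|x)-Q(\cdot|x')\|_\infty$, and joint continuity follows.

(2) The roots of a regular pair are isolated and form a compact set,
so there are finitely many. Thus $F(\cdot|x)$ has no jump at
$y=Q^*(u|x)$, and $F(y-|x)\le u\le F(y|x)$ gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:main}}
Both parts rest on the following lemma about functions on $[0,1]$.

\begin{lemma}[Change of index]\label{lem:slide}
Let $q_n\to q$ in $C^1[0,1]$, let measurable functions $g_n$ converge
uniformly to a continuous $g$, and let $0<t_n\to0$. Let
$v\in C^1[0,1]$ satisfy $v(0)=v(1)=0$. If $r:=g+vq'$ is negative at
every zero of $q$, then for all large $n$
\begin{equation}\label{eq:slide}
\Delta_n:=\frac{\lambda\{q_n+t_ng_n\le0\}-\lambda\{q_n\le0\}}{t_n}
\ \ge\ \int_{\{q_n\le0\}}v'\,d\lambda .
\end{equation}
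If $r$ is positive at every zero of $q$, the same holds with $\le$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:slide}.}
For large $n$, the map $\phi_n(s)=s+t_nv(s)$ has positive derivative
and fixes $0$ and $1$. Define $r_n$ by
$(q_n+t_ng_n)\circ\phi_n=q_n+t_nr_n$. By the mean value theorem,
$r_n(s)=g_n(\phi_n(s))+v(s)q_n'(\xi)$ for some $\xi$ between $s$ and
$\phi_n(s)$, so $r_n\to r$ uniformly. The substitution $\phi_n$ gives
\begin{equation}\label{eq:subst}
\lambda\{q_n+t_ng_n\le0\}
=\int_{\{q_n+t_nr_n\le0\}}(1+t_nv')\,d\lambda .
\end{equation}
In the first case $\max(|q|,-r)$ is continuous and positive, hence
bounded away from zero. So for large $n$, at every point of $[0,1]$,
either $r_n<0$ or $|q_n|>t_n|r_n|$. Either way, $q_n\le0$ implies
$q_n+t_nr_n\le0$. Shrinking the domain of integration in
\eqref{eq:subst} to $\{q_n\le0\}$ gives \eqref{eq:slide}. In the second
case use $\max(|q|,r)$: either $r_n>0$ or $|q_n|>t_n|r_n|$, and the
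implication is reversed. \qed

\medskip
\noindent\textbf{Reduction to sequences.}
We may take $t>0$, since negative $t$ is covered by the family
$-h_{-t}$. Write $A_t$ for either difference quotient and $A$ for its
claimed limit. It suffices to show that $A_{t_n}(z_n)\to A(z)$ whenever
$t_n\to0$ and $z_n\to z$, with $z$ in the stated domain. Indeed, if
uniform convergence fails on a compact set, that set contains points
$z_n\to z$ with $|A_{t_n}(z_n)-A(z_n)|>2\epsilon$, for some
$\epsilon>0$ and $t_n\to0$. Convergence along constant sequences gives
$t_n'\in(0,t_n)$ with $|A_{t_n'}(z_n)-A(z_n)|<\epsilon$. Then
$A_{t_n}(z_n)$ and $A_{t_n'}(z_n)$ cannot both tend to $A(z)$.

\medskip
\noindent\textbf{Part 1.}
Let $(y_n,x_n)\to(y,x)\in\YX^\circ$. Lemma \ref{lem:slide} applies to
\begin{equation}\label{eq:data}
q_n=Q(\cdot|x_n)-y_n,\quad q=Q(\cdot|x)-y,\quad
g_n=h_{t_n}(\cdot|x_n),\quad g=h(\cdot|x),
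\end{equation}
and $\Delta_n=D_{h_{t_n}}(y_n|x_n,t_n)$. The zeros $s_1,\dots,s_m$ of
$q$ are simple and lie in $(0,1)$. Given $\epsilon\ne0$, choose by
interpolation a polynomial $v$ with
\[
v(0)=v(1)=0,\qquad v(s_k)=\frac{\epsilon-g(s_k)}{q'(s_k)},
\]
so that $r(s_k)=\epsilon$ for every $k$. The set $\{q\le0\}$ is a
finite union of intervals, with $s_k$ a right end if $q'(s_k)>0$ and a
left end otherwise. By dominated convergence,
\[
\int_{\{q_n\le0\}}v'\,d\lambda\to\int_{\{q\le0\}}v'\,d\lambda
=\sum_{k=1}^m\operatorname{sign}(q'(s_k))\,v(s_k)
=D_h(y|x)+\epsilon f(y|x).
\]
By the lemma, the last expression is at most $\liminf\Delta_n$ when
$\epsilon<0$, and at least $\limsup\Delta_n$ when $\epsilon>0$. Letting
$\epsilon\to0$ gives $\Delta_n\to D_h(y|x)$.

\medskip
\noindent\textbf{Part 2.}
Let $(u_n,x_n)\to(u,x)\in\UX^\circ$. We must show that
$c_n:=\widetilde D_{h_{t_n}}(u_n|x_n,t_n)$ tends to
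$\bar c:=\widetilde D_h(u|x)$. Put $R_n=Q+t_nh_{t_n}$. The function
$R_n^*(\cdot|x_n)$ is monotone and continuous from one side at each
point, and $Q^*$ is continuous. So, changing $u_n$ and $c_n$ by less
than $1/n$, we may assume that $u_n\in(0,1)$ is a continuity point of
$R_n^*(\cdot|x_n)$. Let $y_n=Q^*(u_n|x_n)$, which tends to
$y=Q^*(u|x)$, and for real $c$ put
\[
\Delta_n(c)=\frac{F_{R_n}(y_n+t_nc\,|\,x_n)-u_n}{t_n}.
\]
Since $R_n^*(u_n|x_n)=y_n+t_nc_n$, the definition of a quantile and the
continuity at $u_n$ give
\begin{equation}\label{eq:switch}
\Delta_n(c)\ge0\ \Longrightarrow\ c_n\le c,\qquad
\Delta_n(c)\le0\ \Longrightarrow\ c_n\ge c.
\end{equation}

In the notation \eqref{eq:data}, $|q|+|q'|>0$ on $[0,1]$, so the same
holds for $q_n$ when $n$ is large. Then $(y_n,x_n)$ is regular, and
$u_n=\lambda\{q_n\le0\}$ by Proposition \ref{prop:basic}. Thus
$\Delta_n(c)$ is the quotient $\Delta_n$ with $g_n-c$ in place of
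$g_n$. We claim that, for large $n$, $\Delta_n(c)\ge0$ if $c>\bar c$
and $\Delta_n(c)\le0$ if $c<\bar c$.
\begin{enumerate}
\item[(a)] If $(y,x)\in\YX^\circ$, Part 1 applied to $h_t-c$ gives
$\Delta_n(c)\to D_{h-c}(y|x)=(c-\bar c)f(y|x)$, and $f(y|x)>0$.
\item[(b)] If $(y,x)$ has a single root $s_1$, then $\bar c=g(s_1)$, and
the claim is Lemma \ref{lem:slide} with $v=0$.
\end{enumerate}
By \eqref{eq:switch}, $c_n\to\bar c$. \qed

\subsection{Proof of Corollary \ref{cor:monotone}}
Here $Q^*=Q$, the identity $F(Q(u|x)|x)=u$ holds on $\UX$, and $u$ is
the only root of $(Q(u|x),x)$. So case (b) of Part 2 applies at every
point, with $\bar c=h(u|x)$. It uses Lemma \ref{lem:slide} only with
$v=0$. In that case $r_n=g_n$, and the proof of the lemma needs only
that $q$ is continuous and $q_n\to q$ uniformly. \qed

\subsection{Proof of Proposition \ref{prop:limit}}
We use the functional delta method (van der Vaart, 1998, Theorem 20.8):
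if a map $\Phi$ between normed spaces is Hadamard differentiable at $Q$
tangentially to a subspace in which $G$ takes its values, then
$a_n(\widehat Q-Q)\Rightarrow G$ implies
$a_n(\Phi(\widehat Q)-\Phi(Q))\Rightarrow\Phi'_Q(G)$. Proposition
\ref{prop:main} and Corollary \ref{cor:monotone} give the required
convergence of difference quotients. The limits are linear in $h$. They
are also continuous in $h$, because $|\widetilde D_h|\le\|h\|_\infty$
and $|D_h|\le f\|h\|_\infty$, where $f=D_{-1}$ is bounded on $K$ as a
uniform limit of bounded functions. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
Let $(y,x)$ be regular with a root $e\in\{0,1\}$. On a small
neighborhood $J$ of $e$ in $\U$, the function $Q(\cdot|x)-y$ has a
constant sign $\sigma\in\{-1,1\}$ except at $e$. Take $h=\sigma b$,
where $b\ge0$ is a continuous function of the index alone that vanishes
outside $J$ and has $b(e)=1$. For $t>0$ and $R=Q+th$, the functions
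$R(\cdot|x)-y$ and $Q(\cdot|x)-y$ have the same sign except at $e$.
Hence $F_R(y|x)=F(y|x)$, and the quotient in \eqref{eq:main1} is zero.
But $D_h(y|x)=-\sigma/|\partial_uQ(e|x)|\ne0$.

If $(u,x)\in\UX^*\setminus\UX^\circ$ and $y=Q^*(u|x)$, then $(y,x)$ has
a root $e$ as above and a second root. So $y$ belongs to the range of
the continuous function $R(\cdot|x)$. On this interval $F_R(\cdot|x)$ is
strictly increasing, and $F_R(y|x)=F(y|x)=u$. Hence $R^*(u|x)=y$. The
quotient in \eqref{eq:main2} is zero, while
$\widetilde D_h(u|x)\ne0$. \qed

\end{document}
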